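# Self-Tuning Histograms under Unseen Updates: A Nearly Tight 1/Age Law for I.I.D. Range Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how accurate a self-tuning histogram can be when its table keeps changing and it sees only query feedback. Queries are drawn independently from a fixed unknown distribution, and error is the expected absolute error on a fresh query. For range queries on a fixed number of attributes, we show that a row updated $a$ queries ago costs $1/a$ rows of error, up to polylogarithmic factors.

Our polynomial-time algorithm, *DriftHist*, turns the last $k$ feedback records into $k$ Haar coefficients. At any given time, with high probability, its error is $\tilde O(M/k+\sum_{a<k}u_a/a)$. Here $M$ bounds the table size and $u_a$ counts the updates of age $a$. The updates are hidden and may be adversarial. For every update schedule, we prove a nearly matching lower bound in the worst case over workloads. For tables with real multiplicities, both bounds extend to every finite family of counting queries that includes the empty query, with $1/a$ replaced by the family's static learning curve.

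With $\rho$ updates per query and $k\approx M/\rho$, the error on range queries is $\tilde O(\rho)$. In contrast, every least-squares method that handles updates by weighting records for recency has error $\Omega(\rho^{3/5}M^{2/5})$ on some table with real multiplicities.

## 1. Introduction

Query optimizers rely on histograms to estimate cardinalities, and histograms go stale as rows are inserted and deleted. *Self-tuning histograms* [1, 7, 22] avoid rescanning the table. They learn from *query feedback records* (QFRs), each consisting of an executed query and its cardinality. Following a changing table is one of the main reasons to use them.

The usual response to updates is to distrust old feedback. ISOMER [22] discards records that have become inconsistent. Viswanathan, Jain, Laxman and Arasu [25] formulate self-tuning as learning from a random workload, and give error bounds for a static table. For updates they suggest giving recent records more weight, but do not analyze this. Standard bounds for learning under drift support such choices [4, 18, 19]. They balance the error of learning from $n$ records against all the change that occurred during those records. For a table of $M$ rows with $\rho$ updates per query, even a learning rate of $1/n$ then gives
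$$\min_n\,(M/n+\rho n)\approx\sqrt{\rho M}.$$

In this paper, we show that this trade-off is unnecessary. An old record is an exact statement about an earlier table. If we fit the table's history, an update is learned at the same rate as a row that was present from the start. The error falls from $\sqrt{\rho M}$ to $\rho$ times a polylogarithmic factor. The guarantee holds at each individual time, rather than only on average over time.

Our main contributions are as follows. Throughout, queries are independent draws from an unknown workload.

*1. A superposition law.* Up to logarithmic factors, every finite family of counting queries has a static learning curve $\kappa(n)/n$ per row (Section 2). DriftHist achieves error $\tilde O(\sum_a u_a\kappa(a)/a)$ without knowing the workload or the update counts $u_a$ (Theorem 2 and Corollary 1).

*2. Multi-dimensional histograms.* For range queries on a fixed number of attributes, the law becomes $\tilde O(M/k+\sum_{a<k}u_a/a)$ with $k$ Haar coefficients (Theorem 3). For integer tables, a version with $\tilde O(k)$ coefficients needs $\tilde O(k)$ amortized arithmetic operations per record (Theorem 4).

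*3. Optimality for every schedule.* For every sequence $(u_a)$ there is a workload on which no estimator beats the law by more than a logarithmic factor (Theorem 5). For general families the hard tables have real multiplicities. For range queries, integer tables suffice.

*4. Failure of recency weighting.* On tables with real multiplicities, weighted least squares loses a polynomial factor, whatever its weights, regularizer or histogram class (Theorem 6).

The upper and lower bounds differ by polylogarithmic factors, which we have not optimized. As in the algorithms of [25], learned heights may be negative.

**Outline:** Section 2 fixes notation. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendix.

## 2. Notation and Preliminaries

A *table* is a vector $x\in\mathbb R^X$ over a finite set $X$ of cells. Queries come from a finite family $\mathcal Q\subseteq[-1,1]^X$, and the answer to $q$ is $q\cdot x$. A *counting query* has entries in $\{0,1\}$. A *range query* is the indicator of a box in $X=[1,r]^d$, where $r$ is a power of two. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors, whose exponents may depend on $d$.

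**Paths.** A *path* is a sequence $z=(z_1,\dots,z_n)$ in $\mathbb R^X$. Setting $z_0=0$, its *variation* is $V(z)=\sum_{t=1}^n\|z_t-z_{t-1}\|_1$.

**Shattering.** A set $F\subseteq\mathbb R^N$ *$\theta$-shatters* a set $I$ of coordinates if there are levels $c_i$ with the following property. For each $\chi\in\{\pm1\}^I$, some $f\in F$ has $\chi_i(f_i-c_i)\ge\theta$ for all $i\in I$.

If $F$ is compact and convex, we can require $f_i=c_i+\theta\chi_i$ exactly. Indeed, $\max_{f\in F}\sum_{i\in I}v_i(f_i-c_i)\ge\theta\|v\|_1$ for every $v$, so the projection of $F$ contains the cube $c+[-\theta,\theta]^I$.

**Theorem 1 (Alon, Ben-David, Cesa-Bianchi and Haussler [3]).** *Let $F\subseteq[0,1]^N$ and $0<\epsilon<1$. If $F$ does not $(\epsilon/4)$-shatter any $m$ coordinates, then $F$ has an $\epsilon$-net in the maximum norm of size at most $\exp(Cm\ln^2(2N/\epsilon))$.*

**The profile of a query family.** Let $\kappa(m)$ be the largest product $j\theta$, over $j\le m$, such that nonnegative tables of mass at most one $\theta$-shatter some $j$ queries. This function is nondecreasing. It is at least $1/2$ if $\mathcal Q$ contains a nonempty counting query.

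Let $x^\chi$ realize the pattern $\chi$ exactly. Then $2j\theta=(\sum_i\chi_iq_i)\cdot(x^\chi-x^{-\chi})$, and hence
$$\kappa(m)\le\max_{j\le m}\ \max_{q_1,\dots,q_j}\ \min_{\chi}\Big\|\sum_i\chi_iq_i\Big\|_\infty. \tag{1}$$
Standard discrepancy bounds for the right side give the following.

- If $\|q\|_1\le s$ for all queries, then $\kappa(m)\le2s$ (Beck and Fiala [6]).
- For halfspaces or balls in $\mathbb R^d$ with $d\ge2$, $\kappa(m)=O_d(m^{1/2-1/(2d)})$. This is Matoušek's bound [17], which applies because $j$ such ranges induce $O(j^d)$ membership patterns.
- For any family, random signs give $\kappa(m)\le\sqrt{2m\ln(2|X|)}$.

**Haar wavelets.** The Haar system on $[1,r]$ contains the constant $1$. For each dyadic interval of length at least two, it also contains the function equal to $+1$ on the left half, $-1$ on the right half and $0$ elsewhere. Tensor products $\psi$ of these functions form an orthogonal basis on $[1,r]^d$. Put
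$$x^H_\psi=\psi\cdot x,\qquad q^H_\psi=\frac{q\cdot\psi}{|\operatorname{supp}\psi|},\qquad \ell=1+\log_2r.$$
Then $q\cdot x=q^H\cdot x^H$. Each cell lies in $\ell^d$ supports. An interval has at most two nonzero wavelet coefficients per level, each of magnitude at most $1/2$. So for a range query $q$,
$$\|x^H\|_1\le\ell^d\|x\|_1,\qquad\|q^H\|_1\le\ell^d, \tag{2}$$
and $q^H$ has at most $(2\ell)^d$ nonzero entries, all in $[-1,1]$.

## 3. Method

**Architecture:** We use the setting of [22, 25], in which the learner receives only QFRs. It cannot read the table or choose queries. It is not told where updates occur, or even whether any have occurred.

### 3.1 Problem Formulation

The table starts at $x_0=0$. In round $t$, a query $q_t$ is drawn from a distribution $\mathcal D$ on $\mathcal Q$, independently of the past. An adversary then chooses $x_t$, possibly using $q_1,\dots,q_t$. The learner receives $(q_t,s_t)$, where $s_t=q_t\cdot x_t$. The upper bounds allow arbitrary real tables.

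After round $T$, the error of an estimate $h$ is
$$\operatorname{err}(h)=\mathbb E_{q\sim\mathcal D}\,|q\cdot h-q\cdot x_T|.$$
Round $t$ has *age* $T-t+1$. The update count of age $a$ is $u_a=\|x_{T-a+1}-x_{T-a}\|_1$.

### 3.2 Shrinking-Window Approach

Let $k=2^L-1\le T$ be the number of records used, and let $\beta\in(0,1)$ be a failure probability. Fix a nondecreasing function $\bar\kappa\ge\max(\kappa,1)$ and set
$$\Lambda=\lceil\log_2(4k/\beta)\rceil,\qquad\lambda_n=C_0\Lambda^7\bar\kappa(n),$$
where $C_0$ is a sufficiently large absolute constant.

DriftHist processes windows of halving length, from oldest to newest. In each window it fits a time-varying correction and keeps the average of that correction.

> **Algorithm 1: DriftHist**
>
> **Input:** the last $k=2^L-1$ QFRs.
>
> 1. Set $h=0$.
> 2. For $n=2^{L-1},2^{L-2},\dots,1$:
>    - Let $(q_t,s_t)_{t=1}^n$ be the records of ages $2n-1,\dots,n$, in that order.
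>    - Find a path $\hat z$ minimizing $\sum_{t=1}^n|q_t\cdot(h+z_t)-s_t|+\lambda_nV(z)$.
>    - Set $h\leftarrow h+\frac1n\sum_t\hat z_t$.
> 3. **Output:** $h$.

The minimization is a linear program. Its nonnegative variables are the positive and negative parts of the increments and residuals, and it has $n$ equality constraints. We take a basic optimal solution, which has at most $n$ nonzero variables. The output therefore has at most $k$ nonzero coordinates.

**Theorem 2.** *Fix any workload, any adversary and any time $T\ge k$, and let $M=\|x_{T-k+1}\|_1$. With probability at least $1-\beta$, DriftHist returns $h$ with*
$$\operatorname{err}(h)\le C\Lambda^7\Big(M\,\frac{\bar\kappa(k)}k+\sum_{a<k}u_a\frac{\bar\kappa(a)}a\Big).$$

See Appendix A for the proof. The estimate after each window approximates the *average* table of that window. The change to the next window is then learned, so it does not count as error. The last window has length one, and its average table is $x_T$.

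The main difficulty is that each window inherits the error of the previous estimate. Losing a constant factor per window would cost a power of $k$. Lemma 3 shows that the loss is only $1+1/\Lambda$, even if the inherited error is heavy-tailed.

**Corollary 1.** *Let $\mathcal Q$ be a family of counting queries, not all empty. Take $\bar\kappa=2\kappa$ and the largest admissible $k$. With probability at least $1-\beta$,*
$$\operatorname{err}(h)\le C\log^7(4T/\beta)\sum_{a=1}^Tu_a\frac{\kappa(a)}a.$$

This follows from Theorem 2 because $T\le2k$ and $M\le\sum_{a\ge k}u_a$.

Now suppose the table has at most $M$ rows and $u_a\le\rho$ for $a<k$. Choosing $k\approx M/\rho\le T$ gives error $\tilde O(\rho\,\bar\kappa(M/\rho))$. For halfspaces and balls this is $\tilde O(\rho^{(d+1)/(2d)}M^{(d-1)/(2d)})$. For arbitrary predicates it is $\tilde O(\sqrt{\rho M\ln(2|X|)})$.

### 3.3 Multi-dimensional Histograms

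For range queries, we run Algorithm 1 in Haar coordinates. The output is a sparse wavelet histogram, the same kind of synopsis that SpHist [25] produces. In one dimension it has at most $3k+1$ buckets.

**Theorem 3.** *For range queries on $[1,r]^d$, under the assumptions of Theorem 2, DriftHist returns at most $k$ Haar coefficients. With probability at least $1-\beta$,*
$$\operatorname{err}(h)\le C\Lambda^7\ell^{2d}\Big(\frac Mk+\sum_{a<k}\frac{u_a}a\Big).$$
*The running time is polynomial in $k$, $(2\ell)^d$, $\Lambda$ and the bit length of the answers.*

*Proof.* By (1), (2) and the Beck–Fiala bound, we may take $\bar\kappa=2\ell^d$ for the vectors $q^H$. By (2), the transform increases $M$ and each $u_a$ by a factor of at most $\ell^d$. Now apply Theorem 2. The linear programs need only the at most $k(2\ell)^d$ coordinates that the records touch. ∎

### 3.4 Dynamic QFRs and Changing Workloads

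**Online maintenance:** The long windows need not be refitted after every record.

**Theorem 4.** *Fix $d$, and consider range queries on integer tables that never exceed a known size $M$. A histogram with $\tilde O(k)$ Haar coefficients can be maintained from the last $O(k)$ records, using $\tilde O(k)$ amortized arithmetic operations per round. At any given time $T\ge k$, its error is $\tilde O(M/k+\sum_{a\le\min(2k,T)}u_a/a)$ with probability at least $1-\beta$.*

See Appendix A.4 for the proof.

**Changing workloads:** Suppose $q_t$ is drawn from $\mathcal D_t$, where the sequence is fixed in advance and $\mathcal D_{t+1}(q)\le e^\gamma\mathcal D_t(q)$ for all $t$ and $q$. Then Theorem 2 holds for $\mathcal D_T$ with an extra factor $e^{2\gamma k}$ (Appendix A.3).

## 4. Lower Bounds

### 4.1 Every Update Schedule

In the next theorem the estimator may be randomized, may know $\mathcal D$ and $(u_a)$, and may output any function of the query.

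**Theorem 5.** *Fix $u_1,\dots,u_T\ge0$.*

*(a) Suppose $\mathcal Q$ contains the zero query. There is a workload such that, for every estimator, some fixed sequence of insertions forces*
$$\operatorname{err}\ge\frac1{32(1+\log_2T)}\sum_{a=1}^Tu_a\frac{\kappa(a)}a$$
*with probability at least $1/7$. The insertions have real multiplicities, and their total mass at age $a$ is at most $u_a$.*

*(b) Suppose the $u_a$ are integers and $r\ge4T$. For the uniform workload on the ranges $[1,j]\subseteq[1,r]$, the same statement holds with integer insertions and with $\kappa$ replaced by $1$.*

See Appendix B.1 for the proof. Apply Theorem 5 and Corollary 1 to a table that is loaded once and never changed. They show that $\kappa(n)/n$ is the worst-case static learning curve, up to polylogarithmic factors. For a general schedule, the best error is therefore the sum of that curve over the ages of the updates.

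### 4.2 Comparison to Recency Weighting

Call an estimator a *weighted least-squares method* if it uses the answers only through the vector $\sum_t\omega_ts_tq_t$. The weights $\omega_t\ge0$ may depend on the query sequence, but not on the answers.

This vector and the queries determine the function $h\mapsto\sum_t\omega_t(q_t\cdot h-s_t)^2$ up to a constant. The class thus includes EquiHist and SpHist [25] with any recency bias, and sliding-window least squares with any fixed regularizer.

**Theorem 6.** *Let $r\ge2$, $\rho>0$, $M=10\rho r^{5/2}$ and $T>r$. Let the workload be uniform on the ranges $[1,j]\subseteq[1,r]$. For every weighted least-squares method, there is a fixed sequence of nonnegative real tables on which*
$$\operatorname{err}\ge\rho r/8=\Omega(\rho^{3/5}M^{2/5})$$
*with probability at least $1/4$. The tables have mass at most $M$ and change by at most $\rho$ in each round after the first.*

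See Appendix B.2 for the proof. On the same instances, once $T\ge M/\rho$, DriftHist has error $\rho\cdot\operatorname{polylog}(r/\beta)$ with probability at least $1-\beta$.

## 5. Related Work

Self-tuning histograms begin with STGrid [1], STHoles [7] and ISOMER [22]. We take from [25] the random-workload formulation, the use of Haar coefficients for learning from feedback, and the question of how to handle updates. Hu et al. [13] use fat-shattering to prove that selectivity functions of a static table are learnable. Agarwal et al. [2] give efficient fitting algorithms for that setting.

The closest database result is by Shen, Panigrahi and Roy [21], who allow both the table and the queries to change arbitrarily. They bound regret against the best *fixed* table, obtaining $O(\sqrt{T\log|X|})$ for absolute error in selectivity. Their queries are more general than ours, but a fixed table can be far from the current one.

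Learning a drifting target goes back to Helmbold and Long [11]. Window-based bounds appear in [4, 18, 19]. Herbster and Warmuth [12] bound cumulative loss in terms of the total movement of a linear predictor. A cumulative bound does not by itself control the error at a prescribed time, or say how the effect of an update decays. For adversarial queries there is no such decay, since an adversary can wait arbitrarily long before asking about an updated cell.

Several of our ingredients have precedents. Bartlett, Ben-David and Kulkarni [5] learn a whole sequence of concepts by exploiting its structure. The variation penalty is that of the fused lasso [24]. Phases of halving length are used in stochastic optimization [9, 14]. Lemma 3 adapts relative deviation bounds [10] and is in the spirit of optimistic rates [23]. The lower bounds use the classical two-point and hypercube arguments [15]. For discrepancy and wavelet synopses, see [8, 16].

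## 6. Conclusions

For independent queries from a fixed workload, we determined the worst-case cost of unseen updates up to polylogarithmic factors, for every update schedule. An update contributes the static learning error at its own age, which for range queries is about $1/\text{age}$. A small wavelet histogram attains this law in polynomial time, while recency-weighted least squares does not.

Two questions remain open here. One is the exact logarithmic factor. The other is whether the same accuracy can be maintained in polylogarithmic time per record.

## References

[1] A. Aboulnaga, S. Chaudhuri. Self-tuning histograms: building histograms without looking at data. SIGMOD, 1999.

[2] P. Agarwal, R. Raychaudhury, S. Sintos, J. Yang. Computing data distribution from query selectivities. arXiv:2401.06047, 2024.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

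[4] R. Barve, P. Long. On the complexity of learning from drifting distributions. Inf. Comput., 1997.

[5] P. Bartlett, S. Ben-David, S. Kulkarni. Learning changing concepts by exploiting the structure of change. Machine Learning, 2000.

[6] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[7] N. Bruno, S. Chaudhuri, L. Gravano. STHoles: a multidimensional workload-aware histogram. SIGMOD, 2001.

[8] B. Chazelle. The Discrepancy Method. Cambridge University Press, 2000.

[9] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[10] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inf. Comput., 1992.

[11] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. Machine Learning, 1994.

[12] M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

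[13] X. Hu, Y. Liu, H. Xiu, P. Agarwal, D. Panigrahi, S. Roy, J. Yang. Selectivity functions of range queries are learnable. SIGMOD, 2022.

[14] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.

[15] B. Yu. Assouad, Fano, and Le Cam. In Festschrift for Lucien Le Cam, 1997.

[16] Y. Matias, J. Vitter, M. Wang. Wavelet-based histograms for selectivity estimation. SIGMOD, 1998.

[17] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom., 1995.

[18] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

[19] M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. ALT, 2012.

[20] Y. Nesterov. Gradient methods for minimizing composite functions. Math. Program., 2013.

[21] F. Shen, D. Panigrahi, S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

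[22] U. Srivastava, P. Haas, V. Markl, M. Kutsch, T. Tran. ISOMER: consistent histogram construction using query feedback. ICDE, 2006.

[23] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.

[24] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, K. Knight. Sparsity and smoothness via the fused lasso. JRSS B, 2005.

[25] R. Viswanathan, P. Jain, S. Laxman, A. Arasu. A learning framework for self-tuning histograms. arXiv:1111.7295, 2011.

## Appendix A. Proofs of the Upper Bounds

In Lemmas 1–3, $n\le k+1$ is a power of two and $\bar\kappa$ stands for $\bar\kappa(n)$. Note that $1+\log_2n\le\Lambda$.

### A.1 Nets for Tables and Paths

Fix two queries $q_t,q'_t$ for each time $t\le n$. These give $2n$ *slots*. A path $\delta$ defines a function on slots, with values $q_t\cdot\delta_t$ and $q'_t\cdot\delta_t$. All nets below are in the maximum norm over the slots.

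**Lemma 1.** *For an integer $1\le m\le n$, the answer vectors of tables with $\|x\|_1\le m$ have a $16\bar\kappa$-net of size $\exp(Cm\Lambda^2)$.*

*Proof.* Take the answer vectors of nonnegative tables of mass at most one, and map them into $[0,1]^{2n}$ by $s\mapsto(1+s)/2$. The image cannot $(\bar\kappa/m)$-shatter $m$ coordinates, since that would give $\kappa(m)\ge2\bar\kappa$. So it has a $(4\bar\kappa/m)$-net of size $\exp(Cm\Lambda^2)$. This is Theorem 1 if $4\bar\kappa/m<1$, and is trivial otherwise.

Finally, write $x=m(x^+-x^-)$ with $x^\pm$ nonnegative and of mass at most one, and approximate both parts. ∎

**Lemma 2.** *For an integer $1\le m\le n$, the paths with $V(\delta)\le1$ have a $(32\Lambda\bar\kappa/m)$-net $G_m$ of size $\exp(Cm\Lambda^3)$.*

*Proof.* For a dyadic block $J\subseteq[1,n]$, let $\delta_J$ be the sum of the increments of $\delta$ in $J$, and let $m_J=\lfloor m\|\delta_J\|_1\rfloor\le m$. Each $\delta_t$ is a sum of at most $\Lambda$ vectors $\delta_J$. Also $\sum_Jm_J\le\Lambda m$, so there are at most $(2n)^{\Lambda m}$ possible lists $(m_J)$.

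If $m_J=0$, replace $\delta_J$ by zero, with error less than $1/m$. Otherwise $\|(m/2)\delta_J\|_1\le m_J$. Lemma 1 then approximates the answers of $\delta_J$ within $32\bar\kappa/m$, using one of $\exp(Cm_J\Lambda^2)$ vectors. Adding the errors and multiplying the counts proves the lemma. ∎

### A.2 One Window

Fix a function $e:\mathcal Q\to\mathbb R$, which will be the inherited error. Let $q_1,\dots,q_n$ be independent, with laws $\mathcal D_1,\dots,\mathcal D_n$. Define
$$R(\delta)=\frac1n\sum_t\mathbb E_{q\sim\mathcal D_t}|e(q)+q\cdot\delta_t|,\qquad\hat R(\delta)=\frac1n\sum_t|e(q_t)+q_t\cdot\delta_t|.$$

**Lemma 3.** *With probability at least $1-\beta/\Lambda$, every path $\delta$ satisfies*
$$R(\delta)\le\Big(1+\frac1\Lambda\Big)R(0)+2\Big(\hat R(\delta)-\hat R(0)+\frac{\lambda_n}nV(\delta)\Big)_+.$$

*Proof.* Draw an independent second sample $q'_t\sim\mathcal D_t$. Write $P$ and $P'$ for averages over the slots of the first and second samples. Put
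$$\eta=\frac1{20\Lambda},\qquad B=1+\frac1\eta,\qquad K=\frac{1+\eta}{(1-\eta)(1-2\eta)}.$$
Since $\eta\le1/20$, we have $1\le K\le2$ and $K^2(1+\eta)-1+\eta\le20\eta$.

**Comparing the samples.** Condition on the unordered pairs $\{q_t,q'_t\}$, and build the nets $G_m$ from them. Consider all sets of slots
$$S=\{|ce+g|>\theta\},\qquad g\in G_m,\quad c\in\mathbb R,\quad\theta>0.$$
For fixed $g$, the set $S$ is determined by the signs of $4n$ affine functions of $(c,\theta)$. So there are $O(n^2)$ such sets for each $g$.

The quantity $n(PS-P'S)$ is a sum of at most $|S|$ independent random signs. By Hoeffding's inequality, except with probability $2\exp(-H)$, its magnitude is at most
$$\sqrt{2|S|H}\le\eta|S|+H/(2\eta).$$
Take $H=H_m=Cm\Lambda^3$ with $C$ large, and apply a union bound over $m$, $g$ and $S$. We obtain an event $\mathcal E$ of probability at least $1-\beta/(2n\Lambda)$ on which all these sets satisfy
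$$P'S\le\frac{1+\eta}{1-\eta}PS+\frac{H_m}{\eta n}. \tag{3}$$
The same inequality holds on $\mathcal E$ with $P$ and $P'$ exchanged.

**Truncated losses.** Assume $\mathcal E$. Let $V(\delta)\le1$, $f_0=ce$ and $f=f_0+\delta$. Set $\theta_0=32\Lambda\bar\kappa/(\eta n)$. For $\theta_0\le\theta\le B$, choose
$$m=\Big\lceil\frac{32\Lambda\bar\kappa}{\eta\theta}\Big\rceil\le\min\Big(n,\frac{64\Lambda\bar\kappa}{\eta\theta}\Big).$$
Some $g\in G_m$ is within $\eta\theta$ of $\delta$. Applying (3) at threshold $(1-\eta)\theta$ gives
$$P'\{|f|>\theta\}\le\frac{1+\eta}{1-\eta}P\{|f|>(1-2\eta)\theta\}+\frac{C\Lambda^6\bar\kappa}{\theta n}.$$
Let $\phi(y)=\min(|y|,B)$. Integrate over $\theta$, bound the part below $\theta_0$ by $\theta_0$, and use $B/\theta_0\le n$. This yields
$$P'\phi(f)\le KP\phi(f)+\mu,\qquad\mu=C\Lambda^7\bar\kappa/n. \tag{4}$$
Again, (4) also holds with $P$ and $P'$ exchanged.

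**Removing the truncation.** We have $|f-f_0|\le1$ at every slot. So $(|f|-B)_+$ and $(|f_0|-B)_+$ differ by at most one. Both vanish unless $|f_0|>1/\eta$, and in that case $\eta\phi(f_0)\ge1$. Hence, pointwise,
$$\big|(|f|-|f_0|)-(\phi(f)-\phi(f_0))\big|\le\eta\phi(f_0). \tag{5}$$
Apply (5), then (4) and (5), and then the exchanged form of (4) to $f_0$:
$$
\begin{aligned}
P'|f|-P'|f_0|&\le P'\phi(f)-(1-\eta)P'\phi(f_0)\\
&\le K(P|f|-P|f_0|)+K(1+\eta)P\phi(f_0)+\mu-(1-\eta)P'\phi(f_0)\\
&\le K(P|f|-P|f_0|+3\mu)+20\eta\,P'|f_0|.
\end{aligned}
$$
For a general nonzero path, use this with $\delta/V(\delta)$ and $c=1/V(\delta)$, and multiply by $V(\delta)$. Let $\hat R'$ denote the loss on the second sample. On $\mathcal E$, every path satisfies
$$\hat R'(\delta)-\hat R'(0)\le\hat R'(0)/\Lambda+K\big(\hat R(\delta)-\hat R(0)+3\mu V(\delta)\big). \tag{6}$$

**Removing the second sample.** Let $p$ be the probability that $\mathcal E$ fails, given the first sample. By Markov's inequality, $p\le1/(2n)$ with probability at least $1-\beta/\Lambda$. Fix such a first sample and any path $\delta$.

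The left side of (6) never exceeds $V(\delta)$. Average over the second sample, and put $K'=K(1-p)\in[1/2,2]$. Since $p\le K'/n$,
$$R(\delta)-R(0)\le R(0)/\Lambda+K'\big(\hat R(\delta)-\hat R(0)+(3\mu+1/n)V(\delta)\big).$$
Choosing $C_0$ so that $\lambda_n\ge3n\mu+1$ completes the proof. ∎

### A.3 Proof of Theorem 2

Consider the window of length $n$, and index its tables as $x_1,\dots,x_n$. Let $h$ be the incoming estimate and $\bar x$ the average table of the previous window. Both are zero for the first window.

Set $e(q)=q\cdot(h-\bar x)$ and $E=\mathbb E_{\mathcal D}|e|=R(0)$. The function $e$ is determined before this window's queries are drawn, so Lemma 3 applies conditionally on the past. By a union bound, its conclusion holds in all $L\le\Lambda$ windows with probability at least $1-\beta$.

Let $z^*_t=x_t-\bar x$ and $\delta=\hat z-z^*$. These paths may depend on the sample, which is allowed because Lemma 3 covers all paths. The total absolute losses of $\hat z$ and $z^*$ are $n\hat R(\delta)$ and $n\hat R(0)$. By the optimality of $\hat z$ and the inequality $V(\delta)\le V(\hat z)+V(z^*)$,
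$$\hat R(\delta)-\hat R(0)+\frac{\lambda_n}nV(\delta)\le\frac{2\lambda_n}nV(z^*). \tag{7}$$
Let $E_{\rm new}$ be the error of the outgoing estimate against this window's average table. By convexity, $E_{\rm new}\le R(\delta)$. Therefore
$$E_{\rm new}\le(1+1/\Lambda)E+4\lambda_nV(z^*)/n. \tag{8}$$

In the first window, $V(z^*)\le M+\sum_{a=n}^{k-1}u_a$. In every later window, $V(z^*)\le\sum_{a=n}^{4n-2}u_a$. Thus each age $a$ is counted in at most two windows, and each of them has $\bar\kappa(n)/n\le4\bar\kappa(a)/a$.

Now unroll (8), using $(1+1/\Lambda)^L\le3$. The average table of the last window is $x_T$, so the theorem follows. ∎

For the changing workloads of Section 3.4, measure each outgoing error under the last distribution of its window. Then $R(0)\le e^{\gamma n}E$ and $E_{\rm new}\le e^{\gamma n}R(\delta)$. The window lengths sum to $k$, which gives the factor $e^{2\gamma k}$.

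### A.4 Proof of Theorem 4

We work in Haar coordinates and make two changes to Algorithm 1.

**Aligned windows.** For a power of two $b$, let $t_b=b(\lfloor(T+1)/b\rfloor-1)$. Use the windows $(t_{2b},t_b]$ for $b=(k+1)/2,\dots,2,1$. Window $b$ has length $b$ or $2b$, and its ages lie in $[b,4b-2]$. The average table of the last window is within $u_1$ of $x_T$. So the proof in A.3 applies with different constants.

Window $b$ and the windows before it change only when $b$ divides $T+1$. We therefore store each correction and refit window $b$ once every $b$ rounds.

**Approximate fitting.** In a window of length $n$, write $z_t=\sum_{J\ni t}y_J$, where $J$ ranges over dyadic blocks. Then $V(z)\le2\|y\|_1$. Each increment of $z^*$ acts on a suffix, which is a union of at most $\Lambda$ dyadic blocks. So $z^*$ has a representation $y^*$ with $\|y^*\|_1\le\Lambda V(z^*)$.

The loss has the form $\|Ay-v\|_1$, where $A$ has $\tilde O(n)$ nonzero entries, each at most one in magnitude. Let
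$$\Phi(y)=\|Ay-v\|_1+2\lambda_n\|y\|_1.$$
Any $\hat y$ with $\Phi(\hat y)\le\Phi(y^*)+C\|y^*\|_1$ satisfies (7) with an extra factor $C\Lambda$. It remains to find such a $\hat y$.

Replace each absolute loss by its Huber smoothing of width $\sigma$. This changes $\Phi$ by at most $\sigma n/2$, and the smoothed loss has a $(\|A\|^2/\sigma)$-Lipschitz gradient. After $i$ steps from zero, the accelerated composite gradient method [20] exceeds the smoothed objective of any point $y$ by $O(\|A\|^2\|y\|_2^2/(\sigma i^2))$. Here $\|A\|^2=\tilde O(n)$. So $i=\tilde O(n)$ steps suffice when $\sigma n\in[\|y^*\|_1,2\|y^*\|_1]$.

By integrality, $\|y^*\|_1$ is either zero or between $1/(k+1)$ and $Ck\Lambda\ell^dM$. We try $y=0$ and each relevant power of two for $\sigma$, and keep the result with the smallest $\Phi$.

Each fit costs $\tilde O(n^2)$ operations, so the amortized cost is $\sum_b\tilde O(b)=\tilde O(k)$. Only coordinates touched by a record become nonzero, and there are $\tilde O(k)$ of these. ∎

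## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 5

For each power of two $n\le T$, let $U_n=\sum_{n\le a<2n}u_a$, where $u_a=0$ for $a>T$. There are at most $1+\log_2T$ such $n$, and
$$\sum_au_a\kappa(a)/a\le\sum_nU_n\kappa(2n)/n.$$

**(a)** Choose $n$ maximizing $U_n\kappa(2n)/n$. We may assume this value is positive. Take queries $q_1,\dots,q_j$ with $j\le2n$ and $j\theta=\kappa(2n)$, together with nonnegative tables $x^\chi$ of mass at most one such that $q_i\cdot x^\chi=c_i+\theta\chi_i$.

Give each $q_i$ probability $1/(4n)$, and give the remaining probability to the zero query. Draw $\chi$ uniformly. Insert $u_ax^\chi$ at each age $a\in[n,2n)$, and make no other updates.

With probability at least $1/2$, the query $q_i$ is absent from the last $2n-1$ rounds. The feedback is then independent of $\chi_i$. View the sign of the estimate for $q_i$ minus $U_nc_i$ as a guess of $\chi_i$, breaking ties arbitrarily. This guess is wrong with probability at least $1/4$, and a wrong guess means error at least $U_n\theta$ on $q_i$.

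The number $Z$ of wrong guesses satisfies $Z\le j$ and $\mathbb EZ\ge j/4$. Hence $Z\ge j/8$ with probability at least $1/7$. On this event,
$$\operatorname{err}\ge\frac1{4n}\cdot\frac j8\cdot U_n\theta=\frac{U_n\kappa(2n)}{32n}.$$
By averaging, some fixed $\chi$ attains this probability.

**(b)** Choose $n$ maximizing $U_n/n$, and let $g=r/(4n)$, which is a positive integer. Toss a fair coin. Accordingly, place all rows of ages in $[n,2n)$ in cell $1$, or place them all in cell $g+1$.

Only the ranges $[1,j]$ with $j\le g$ distinguish the two cases. They have total probability $1/(4n)$, so with probability at least $1/2$ none occurs in the last $2n-1$ rounds. For any output, the errors in the two cases sum to at least $U_n/(4n)$. So for one of the two cases, the error is at least $U_n/(8n)$ with probability at least $1/4$. ∎

### B.2 Proof of Theorem 6

Let $A=\pi\rho r^{3/2}$. Draw independent $\xi_1,\dots,\xi_r$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

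In round one, load the nonnegative table whose prefix sums are $F_j=A(2j+\xi_j)$. Draw a fair bit $\sigma$, and add mass $\sigma\rho$ to cell $1$ in each of the last $r$ rounds. The total mass is at most $A(2r+1)+\rho r\le M$.

Condition on the queries and on the estimator's randomness. Let $v_j$ be the $\omega$-weighted mean, over the rounds that ask $[1,j]$, of the mass added so far in the case $\sigma=1$. Set $v_j=0$ if those rounds have total weight zero. The output is then a function of $Y=F+\sigma v$.

Since $0\le v_j\le\rho r$, we have $\|v\|_2\le\rho r^{3/2}$. Let $p$ be the density of $F$. By Cauchy–Schwarz, the total variation distance between the two laws of $Y$ is at most
$$\frac12\int|v\cdot\nabla p|\le\frac{\pi\|v\|_2}{2A}\le\frac12.$$

The final answer to $[1,j]$ is $Y_j+\sigma(\rho r-v_j)$. At least $r/2$ ranges are absent from the last $r/2$ rounds, and each of them has $v_j\le\rho r/2$. So for each value of $Y$, the errors in the two cases sum to at least $\rho r/4$, and one of them is at least $\rho r/8$.

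The two laws of $Y$ overlap in mass at least $1/2$. Hence the error is at least $\rho r/8$ with probability at least $1/4$. By averaging, some fixed pair $(\xi,\sigma)$ attains this probability. ∎
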